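\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dF}{\delta_{\mathrm{F}}}
\newcommand{\dD}{\delta_{\mathrm{D}}}
\newcommand{\lI}{\ell_{\mathrm{I}}}
\newcommand{\lII}{\ell_{\mathrm{II}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{The Optimal Tradeoff Between Latency, False Alarms and Exploration
in Multi-Armed Quickest Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-horizon quickest change detection is considered in the form in which it
arises in piecewise stationary bandits. There are $K$ arms, at most one is
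observed at a time, and only a fraction $\alpha$ of the time may be spent on
exploration when there is no change. The optimal latency is determined together
with its leading constant. For $\sigma^2$-sub-Gaussian arms with unknown means,
change-gap $\Delta$, horizon $T$, false alarm level $\dF$ and latency level
$\dD$, the minimax latency is asymptotic to
\[
\frac{2\sigma^2}{\Delta^2}\,\min_{0<\rho\le\alpha}
\left\{\frac{\log(T/\dF)}{1-\rho}+\frac{K\log(1/\dD)}{\rho}\right\}.
\]
It is attained by a test that knows neither the horizon, nor the means, nor
$\Delta$. Round-robin exploration, in contrast, multiplies the entire
single-stream latency by $K/\alpha$. The optimal latency is also found when one
of $K$ arms changes between two known distributions; for Gaussian arms it has
two phase transitions. The lower bounds hold for all adaptive sampling rules,
including those tuned to $T$ and $\dD$.
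\end{abstract}

\section{Introduction}\label{sec:intro}

In quickest change detection (QCD), an agent watches a data stream whose
distribution changes at an unknown time, and must react quickly without raising
false alarms. Performance is traditionally measured by the expected delay and the
mean time to false alarm. \citet{hv} argued that learning algorithms that restart
upon detection need a different pair of guarantees. The probability of a false
alarm within the horizon $T$ should be at most $\dF$, and the delay should be
less than a \emph{latency} $\ell$ except with probability $\dD$. For a single
stream they showed that the optimal latency has order $\log T$, both for known
distributions and for sub-Gaussian distributions with unknown means. They asked
whether their bounds can be tightened, and whether the loss incurred by their
non-parametric tests can be reduced.

The application behind this formulation is the piecewise stationary bandit. There
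the detector is responsible for $K$ arms, sees one at a time, and pays regret for
each look. The usual design reserves a fraction $\alpha$ of the time-steps for
round-robin exploration and runs a single-stream test on each arm
\citep{besson,dal}. In \citet{dal}, for example, $\dF$ and $\dD$ are inverse
powers of $T$, and $\alpha$ is roughly $T^{-1/2}$. The same paper observes
empirically that adaptive exploration shortens the delay. This raises the
question of how small the latency can be when the sampling rule and the stopping
rule are designed together.

For the \emph{expected} delay, it is known that sampling constraints cost nothing
to first order. This was shown for a fixed duty cycle by \citet{bv}, for one
changing stream out of $K$ by \citet{xmm}, and for finite controlled sensing
models by \citet{vfm}; see also \citet{gls}, \citet{ucb} and \citet{khh}. For a
single stream under a false alarm probability constraint, sharp first-order
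results were obtained by \citet{sr} and, at a fixed latency level, by \citet{br}.
These results describe typical sample paths. When $\dD$ is polynomially small,
the latency is instead determined by rare paths, on which the changed arm looks
unchanged or the other arms divert the detector. In fixed-sample testing with
control, the corresponding error exponents are known for two simple hypotheses
\citep{hayashi} and in a Chernoff--Stein regime \citep{knm}. To our knowledge,
the optimal latency with several arms has not been determined before.

In this work, we determine it to first order, both for known distributions and in
the non-parametric model. We first prove lower bounds that hold for every
adaptive sampling rule, and then construct tests that attain them without knowing
the horizon. The answer separates two tasks. Noticing that an arm deserves
attention takes time proportional to $(K/\alpha)\log(1/\dD)$. The $\log(T/\dF)$
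units of evidence needed for an alarm can be collected on demand, and that term
is not multiplied by $K/\alpha$. With no exploration constraint, the
non-parametric answer is
\begin{equation}\label{eq:headline}
\frac{2\sigma^2}{\Delta^2}\Big(\sqrt{\log(T/\dF)}+\sqrt{K\log(1/\dD)}\Big)^2 ,
\end{equation}
so monitoring $K$ arms is as hard as monitoring one arm at latency level $\dD^K$.
The special case $K=\alpha=1$ answers the two questions of \citet{hv} to first
order.

Section~\ref{sec:form} formulates the problem. Section~\ref{sec:lower} gives the
lower bounds, and Section~\ref{sec:tests} the tests that attain them.
Section~\ref{sec:numbers} evaluates the formulas, and Section~\ref{sec:concl}
concludes. The theorems are proved in the appendices.

\section{Problem Formulation}\label{sec:form}

We write $[a,b]$ for the integers from $a$ to $b$, $[b]=[1,b]$, and
$x^+=\max\{x,0\}$. At time $n$ the agent chooses $U_n\in\{0\}\cup[K]$. If
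$U_n=k\ge1$, it receives a sample $X_n$ from arm $k$. If $U_n=0$, it is idle and
observes nothing; in a bandit algorithm, such steps belong to the learner. Let
$\F_n$ be generated by the samples up to time $n$ and an independent
randomization variable. A \emph{detector} consists of a sampling rule, for which
$U_n$ is $\F_{n-1}$-measurable, and a stopping time $\tau$. We regard the
sampling rule as defined for all $n$, also after $\tau$. We study two models.

\medskip\noindent\textbf{Model I (known distributions).}
Given the past, a sample has density $f_0$, except that samples taken at times
$n\ge\nu$ from one unknown arm have density $f_1$. We write $\Pr_{\nu,k}$ for the
law when that arm is $k$. We assume only that the Kullback--Leibler divergences
$D_0=D(f_0\|f_1)$ and $D_1=D(f_1\|f_0)$ are positive and finite.

\medskip\noindent\textbf{Model II (unknown distributions).}
If $U_n=k\ge1$, then
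\begin{equation}\label{eq:model}
X_n=\mu_k+\theta_k\mathbf 1\{n\ge\nu_k\}+\xi_n,\qquad
\E[e^{\lambda\xi_n}\mid\F_{n-1}]\le e^{\lambda^2\sigma^2/2}
\quad\text{for all }\lambda\in\mathbb R .
\end{equation}
Only $\sigma$ is known. Any number of arms may change, each at its own
deterministic time $\nu_k\le\infty$. The change-point is $\nu=\min_k\nu_k$, and
some arm with $\nu_k=\nu$ has $|\theta_k|\ge\Delta>0$. We put
$I=\Delta^2/(2\sigma^2)$.

\medskip
In either model, $\Pr_\infty$ denotes a law with no change. Following \citet{hv},
we allow a pre-change window of length $m$, with $m=0$ in Model I. The
\emph{latency} $\ell$ is the least $d\in[T]$ such that
\begin{equation}\label{eq:latency}
\Pr(\tau\ge\nu+d)\le\dD
\quad\text{for every law $\Pr$ with change-point }\nu\in[m+1,T-d].
\end{equation}
If \eqref{eq:latency} fails for some $d$, it fails for all smaller values, and so
$\ell>d$.

Throughout, $\dF,\dD\in(0,1/3]$, $\alpha\in(0,1]$, and
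\[
L=\log(T/\dF),\qquad M=\log(1/\dD).
\]
We let $T\to\infty$ with $K,f_0,f_1,\sigma,\Delta$ fixed. The parameters
$\dF,\dD,\alpha,m$ may vary with $T$, subject to
\begin{equation}\label{eq:regime}
L=O(\log T),\quad \frac ML\to q\in[0,\infty),\quad \alpha\to\alpha_0\in[0,1],
\quad q+\alpha_0>0,\quad \frac{\alpha T}{\log^2T}\to\infty .
\end{equation}
In Model II we also assume $\alpha^{-1}\log^2T\le m=o(T)$. These conditions cover
fixed levels with a fixed exploration rate. They also cover the polynomially
small levels and rates used in bandit algorithms.

Let $N_T$ be the number of samples taken up to time $T$. A sequence of detectors
is \emph{admissible} if, for every law with no change,
\begin{equation}\label{eq:adm}
\Pr_\infty(\tau\le T)\le\dF
\qquad\text{and}\qquad
\E_\infty[N_T\mid\tau>T]\le(1+o(1))\,\alpha T .
\end{equation}
The second condition is a finite-horizon version of the duty cycle constraint of
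\citet{bv}. It is void for $\alpha=1$. The goal is to minimize $\ell$ over
admissible detectors.

\section{Universal Lower Bounds on Latency}\label{sec:lower}

For $s\in[0,1]$ let
\begin{equation}\label{eq:psi}
\psi(s)=-\log\int f_0^{1-s}f_1^{s}
=\min_g\big\{(1-s)D(g\|f_0)+sD(g\|f_1)\big\},
\end{equation}
where the minimum over densities $g$ is attained at $g\propto f_0^{1-s}f_1^s$.
The optimal latency in Model I will be shown to be
\begin{equation}\label{eq:lI}
\lI=\inf_{0<s<1}\frac{(1-s)L+sM}{\Psi_\alpha(s)},\qquad
\Psi_\alpha(s)=\min\Big\{\psi(s),\ \psi\Big(\frac sK\Big),\
\frac{s\alpha D_0}{K}\Big\}.
\end{equation}
In Model II it will be
\begin{equation}\label{eq:lII}
\lII=\frac{\Phi_\alpha(L,KM)}{I},\qquad
\Phi_\alpha(x,y)=\min_{0<\rho\le\alpha}\Big\{\frac{x}{1-\rho}+\frac y\rho\Big\}.
\end{equation}
The last minimum is attained at $\rho=\min\{\alpha,\rho^*(x,y)\}$, where
$\rho^*(x,y)=\sqrt y/(\sqrt x+\sqrt y)$. In particular, $\lII$ equals
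\eqref{eq:headline} as soon as $\alpha\ge\rho^*(L,KM)$.

\begin{theorem}[Lower bounds on latency]\label{thm:lower}
Every admissible sequence of detectors has $\ell\ge(1-o(1))\lI$ in Model I and
$\ell\ge(1-o(1))\lII$ in Model II. This holds even if the detectors know $T$,
$\dD$, $\Delta$ and the pre-change means, and the noise in \eqref{eq:model} is
Gaussian.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It combines the window argument of
\citet{lai} with the tilting behind the error exponent tradeoff of
\citet{hoeffding}. An adaptive detector can in general defeat a single tilted
law, so we build the unfavorable path in phases. In Model I there are three.
First, all arms look unchanged, and the exploration constraint keeps the sampling
rate low. Next, all arms look equally suspicious, so the detector has no reason
to concentrate on the right one. Finally, only the arm that best explains the
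data so far remains suspicious. These phases produce the third, second and first
terms of $\Psi_\alpha$, respectively.

Since $\psi(s)\le(1-s)D_1$, we have
\begin{equation}\label{eq:additive}
\lI\ge\frac L{D_1}+\frac{KM}{\alpha D_0},\qquad
\lII\ge\frac LI+\frac{KM}{\alpha I}.
\end{equation}
If $q=0$ or $\alpha_0=0$, both are asymptotic equalities. For $\lI$, take a fixed
$s$ close to $1$ and use $\psi(s)/(1-s)\to D_1$ as $s\uparrow1$. For $\lII$, take
a small fixed $\rho$ if $q=0$, and $\rho=\alpha$ if $\alpha_0=0$.

\section{Optimal Change Detectors}\label{sec:tests}

We now describe detectors that attain Theorem~\ref{thm:lower}. As in \citet{hv},
they dispense with the horizon by letting the threshold grow with time. We use
\begin{equation}\label{eq:beta}
\beta(n,\delta)=\log\frac{2n(1+\log n)^2}{\delta},
\qquad\text{which satisfies}\quad\sum_{n\ge1}e^{-\beta(n,\delta)}\le\delta .
\end{equation}

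\subsection{Known Pre- and Post-Change Distributions}

Fix $h>0$. A \emph{visit} to an arm samples it repeatedly until the sum of
$\log(f_1/f_0)$ over the samples of that visit is at most $-h$. Let $H_h$ be the
length of a visit to an unchanged arm. A \emph{sweep} visits arms $1,\dots,K$ in
turn. It then idles, if necessary, until it has lasted
\[
B=\lceil K\,\E H_h/\alpha\rceil
\]
time-steps. Sweeps are repeated indefinitely. Cyclic scanning of this kind
appears in \citet{dragalin} and \citet{xmm}. Here a large $h$ ensures that each
sweep collects nearly the same evidence against every arm. A sweep that has taken
a long time is followed by no idle period.

Let $S_k(n,w)$ be the sum of $\log(f_1/f_0)$ over the samples of arm $k$ taken
during $[n-w+1,n]$. For this sampling rule, define
\[
\Gamma_w(s)=\sup_{n\ge w}\max_{k\in[K]}\log\E_\infty e^{sS_k(n,w)} .
\]
For $i\ge1$, put $w_i=\lceil e^{\sqrt i}\rceil$ and
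$\beta_{n,i}=\beta(n,\dF)+\log(Ki(i+1))$. The \emph{sweep test} stops at the
first $n$ for which, for some $k$ and some $i$ with $w_i\le n$,
\begin{equation}\label{eq:sweepstop}
S_k(n,w_i)>\inf_{0<s<1}\frac{\beta_{n,i}+\Gamma_{w_i}(s)}{s}.
\end{equation}
The test depends on neither $T$ nor $\dD$.

\begin{theorem}[Sweep test]\label{thm:known}
In Model I, the sweep test is admissible for every $h>0$, and its latency
satisfies
\[
\lim_{h\to\infty}\ \limsup_{T\to\infty}\ \ell/\lI=1 .
\]
Hence the optimal latency in Model I is $(1+o(1))\lI$.
\end{theorem}

The proof is in Appendix~\ref{app:known}. For Gaussian arms the formula is
explicit.

\begin{corollary}[Phase transitions]\label{cor:gauss}
Let $f_0=\mathcal N(0,\sigma^2)$ and $f_1=\mathcal N(\Delta,\sigma^2)$. If
$\alpha=1$, then
\[
I\,\lI=\begin{cases}
(\sqrt L+\sqrt M)^2, & M/L\le K^{-2},\\[2pt]
(K+1)(M+L/K), & K^{-2}\le M/L\le K+1-K^{-1},\\[2pt]
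\big(\sqrt L+\sqrt{KM-(K-1)L}\,\big)^2, & M/L\ge K+1-K^{-1}.
\end{cases}
\]
If $\alpha\le K/(K+1)$, then $I\,\lI=\Phi_{\alpha/K}(L,M)$.
\end{corollary}

\begin{proof}
Here $D_0=I$ and $\psi(s)=Is(1-s)$, so $\psi(s)\le\psi(s/K)$ for $s\ge K/(K+1)$,
and the reverse holds for smaller $s$. For $\alpha=1$ the third term of
$\Psi_\alpha$ is redundant. Thus $I$ times the ratio in \eqref{eq:lI} equals
\[
\frac Ls+\frac M{1-s}\quad\text{if }s\ge\frac K{K+1},\qquad
\frac L{s/K}+\frac{KM-(K-1)L}{1-s/K}\quad\text{if }s\le\frac K{K+1}.
\]
The first expression increases on its range unless $M<L/K^2$. The second
decreases on its range unless $KM-(K-1)L>K^2L$. In these two exceptional cases
the minimum is at the stationary point, and otherwise it is at $s=K/(K+1)$.

If $\alpha\le K/(K+1)$, then $\psi(s/K)\ge s\alpha I/K$ for $s\le K/(K+1)$.
Therefore $\Psi_\alpha(s)=Is\min\{1-s,\alpha/K\}$ for all $s$. The ratio
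decreases for $s\le1-\alpha/K$, and the substitution $\rho=1-s$ gives the claim.
\end{proof}

The first of the three expressions is the optimal latency for a single, fully
observed stream. With $K\ge2$ Gaussian arms and $\alpha=1$, not knowing which arm
will change is therefore free, to first order, exactly when $q\le K^{-2}$.

\subsection{Unknown Pre- and Post-Change Distributions}

Rescale the observations so that $2\sigma^2=1$. The \emph{follow-up test} divides
time into deterministic blocks. Block $j$ starts at time $t_j$ and has length
$B_j$, where $t_1=1$ and $t_{j+1}=t_j+B_j$. Put
\[
L_j=\log(t_j/\dF),\qquad \Lambda_j=L_j+M,\qquad
\eps_j=\tfrac12\Lambda_j^{-1/8}.
\]
Let $\rho_j$ be the smaller of $\alpha$ and the projection of $\rho^*(L_j,KM)$
onto the real interval from $\eps_j$ to $1-\eps_j$. Set
\[
n_j=\lceil\Lambda_j^{1/2}\rceil,\qquad
B_j=\lceil Kn_j/\rho_j\rceil+2K,\qquad
R_j=\min\{B_j-Kn_j,\lceil K\Lambda_j^2\rceil\}.
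\]
Note that $R_j\ge2K$.

Every block begins with $n_j$ \emph{forced} samples of each arm. Before block
$j$, each arm has therefore had $F_j=n_1+\dots+n_{j-1}$ forced samples. Let
$\hat\mu_{j,k}$ be their mean for arm $k$, and let $\bar X_k(i)$ be the mean of
the first $i$ samples of arm $k$ in the current block. Define
\begin{equation}\label{eq:evidence}
y_k(i)=\big(|\bar X_k(i)-\hat\mu_{j,k}|-c_j\big)^+,\qquad
e_k(i)=i\,y_k(i)^2,\qquad
c_j^2=\frac1{F_j}\log\frac{4Kj^2}{\dF\dD},
\end{equation}
with $y_k(i)=0$ in the first block. The \emph{evidence} $e_k(i)$ is a generalized
log-likelihood ratio, corrected for the error in $\hat\mu_{j,k}$. Block $j$ runs
as follows.
\begin{enumerate}
\item Take the forced samples, in round-robin order.
\item If $\max_ke_k(n_j)>\sqrt{n_j}$, take $R_j$ \emph{follow-up} samples. Each
goes to an arm with the largest index
\begin{equation}\label{eq:index}
\frac{e_k(i_k)}{i_k-n_j},
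\end{equation}
where $i_k$ is the number of samples of arm $k$ taken so far in the block. The
index is $+\infty$ when $i_k=n_j$.
\item Idle for the rest of the block.
\end{enumerate}
The index rule shares the follow-up samples among the arms in proportion to their
evidence. It involves no guess of the size of the change.

At the end of the block, let $G_j=\sum_k\max_ie_k(i)$, where the maximum is over
the sample counts reached by arm $k$. With $a_j=n_j+R_j$, update the CuSum
statistic
\begin{equation}\label{eq:score}
C_j=C_{j-1}^++Z_j,\qquad Z_j=(1-1/a_j)\,G_j-2K\log a_j,\qquad C_0=0 .
\end{equation}
The test stops at the end of the first block with $C_j\ge\beta(j,\dF/2)$. Its
only inputs are $K,\sigma,\alpha,\dF$ and $\dD$.

\begin{theorem}[Follow-up test]\label{thm:unknown}
In Model II, the follow-up test is admissible, and for every $\Delta>0$ its
latency satisfies $\ell\le(1+o(1))\lII$. Hence the optimal latency in Model II is
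$(1+o(1))\lII$, and one test attains it for all $\Delta$.
\end{theorem}

The proof is in Appendix~\ref{app:unknown}. It rests on a deterministic
inequality for the index rule (Lemma~\ref{lem:index}). The device of examining
each arm at its last sample is familiar from thresholding bandits \citep{lgc}.

\begin{remark}[Simultaneous changes]\label{rem:sim}
Suppose that all arms that change must do so at the same time.
Theorem~\ref{thm:unknown} still applies. Two asymptotic lower bounds also remain
valid. One is $\Phi_1(L,KM)/I$, whose proof uses only simultaneous changes. The
other is $(L+KM/\alpha)/I$, by Model I and \eqref{eq:additive}. So $\lII$ is
still the optimal latency if $\alpha\ge\rho^*(L,KM)$ or $\alpha\to0$.

In all other cases $\lII$ is within a factor $9/8$ of the optimum. To see this,
normalize $L=(1-r)^2$ and $KM=r^2$, so that $\Phi_1=1$, and let
$\alpha_1=r/(2-r)$. Then $L+KM/\alpha_1=1$ and
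$\Phi_{\alpha_1}=(2-r)(1+r)/2\le9/8$. For $\alpha\ge\alpha_1$ we have
$\Phi_\alpha\le\Phi_{\alpha_1}$. For $\alpha\le\alpha_1$ the ratio
$\Phi_\alpha/(L+KM/\alpha)$ increases with $\alpha$.
\end{remark}

\section{Numerical Comparison}\label{sec:numbers}

We compare leading constants for Gaussian arms, in units of $(\log T)/I$. The
numbers are evaluations of the formulas, not simulations.

First let $K=\alpha=1$ and $\dF=\dD=1/T$. The lower bound of \citet{hv} gives the
constant $1$. Their upper bounds give at best $(1+\sqrt3)^2\approx7.46$ for known
distributions, and $25$ for unknown means with a long pre-change window. By
Theorems~\ref{thm:lower}--\ref{thm:unknown}, the optimal constant is
$(1+\sqrt2)^2\approx5.83$ in both cases.

Next consider round-robin exploration at a fixed rate $\alpha$. Apply
Theorem~\ref{thm:lower}, with one arm and no exploration constraint, to the
subsequence of samples of the changing arm. This shows that every stopping rule
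has latency at least $(1-o(1))(K/\alpha)(\sqrt L+\sqrt M)^2/I$. For $K=10$ the
constants are as follows.

\begin{center}
\begin{tabular}{llccc}
\hline
Levels & $\alpha$ & Round robin (lower bound) & Model II & Model I\\
\hline
$\dF=\dD=1/T$ & $1$   & $58.3$  & $20.9$  & $13.2$\\
$\dF=\dD=1/T$ & $0.1$ & $582.8$ & $102.2$ & $102.0$\\
fixed         & $0.1$ & $100$   & $1$     & $1$\\
\hline
\end{tabular}
\end{center}

The two models differ when exploration is plentiful. When $\alpha\to0$, as in
bandit algorithms, both optimal latencies are asymptotic to
$2\sigma^2K\log(1/\dD)/(\alpha\Delta^2)$. The horizon and the false alarm level
then have no first-order effect, and knowledge of the means and of the gap brings
no first-order gain.

\section{Conclusions}\label{sec:concl}

We determined the optimal latency of finite-horizon change detection with $K$
arms and an exploration constraint, for known distributions and for sub-Gaussian
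arms with unknown means. In the latter model, round-robin exploration becomes
optimal once it is supplemented by occasional follow-up sampling in proportion to
the evidence.

The results are first-order statements for fixed $K$ and $\Delta$. We have not
optimized the block sizes or the pre-change window, and the lower-order terms may
be substantial at moderate horizons. Three problems remain open: the constant for
arms with different known distributions, the constant in the intermediate range
of Remark~\ref{rem:sim}, and the extension to structured action sets such as
those of linear bandits.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix an admissible sequence of detectors. In Model II, let $\Pr_\infty$ be the law
under which every arm is $\mathcal N(0,\sigma^2)$. We first reduce the theorem to
the construction of an auxiliary law.

\begin{lemma}\label{lem:com}
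Suppose $q>0$, and fix $\eps>0$ and $c<1$. Let $d=d_0+d_1$, where $d_0,d_1\ge0$
are integers with $\alpha d_0+d_1=O(L)$. For each $\nu\in[m+1,T-d]$, let
$\Pr_{\nu,1},\dots,\Pr_{\nu,K}$ be laws in the model with change-point $\nu$, and
let $\Q_\nu$ be a law that agrees with $\Pr_\infty$ on $\F_{\nu+d_0-1}$. Let
$\mathcal A_\nu$ be the event that at most $(1+\eps)\alpha d_0$ samples are taken
during $[\nu,\nu+d_0-1]$, and let
\[
\mathcal B_\nu=\Big\{\log\frac{d\Q_\nu}{d\Pr_\infty}\le cL,\quad
\min_k\log\frac{d\Q_\nu}{d\Pr_{\nu,k}}\le cM\Big\},
\]
with likelihood ratios taken on $\F_{\nu+d-1}$. If
$\max_\nu\Q_\nu(\mathcal A_\nu\setminus\mathcal B_\nu)\to0$, then $\ell>d$ for
all large $T$.
\end{lemma}

\begin{proof}
Write $\langle\cdot\rangle$ for the average over $\nu\in[m+1,T-d]$. By
\eqref{eq:regime}, this set has $(1-o(1))T$ elements. Each time-step belongs to
at most $d_0$ of the intervals $[\nu,\nu+d_0-1]$. Thus \eqref{eq:adm} and
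Markov's inequality give
$\langle\Pr_\infty(\mathcal A_\nu^c\mid\tau>T)\rangle\le(1+o(1))/(1+\eps)$.
The event $\mathcal A_\nu\cap\{\tau\ge\nu+d_0\}$ has the same probability under
$\Q_\nu$ and $\Pr_\infty$, and $\Pr_\infty(\tau>T)\ge2/3$. Hence, with
$p=2\eps/(3+3\eps)$,
\[
\langle\Q_\nu(\mathcal B_\nu,\ \tau\ge\nu+d_0)\rangle\ge p-o(1).
\]
On the other hand, changing measure to $\Pr_\infty$ gives
\begin{equation}\label{eq:noalarm}
\langle\Q_\nu(\mathcal B_\nu,\ \nu+d_0\le\tau<\nu+d)\rangle
\le e^{cL}\frac{d_1\dF}{T-d-m}=O\big(Le^{-(1-c)L}\big)\to0 .
\end{equation}
Subtracting, and then changing measure to the laws $\Pr_{\nu,k}$, we obtain
\[
\sum_{k=1}^K\langle\Pr_{\nu,k}(\tau\ge\nu+d)\rangle
\ge e^{-cM}\langle\Q_\nu(\mathcal B_\nu,\ \tau\ge\nu+d)\rangle
\ge(p-o(1))e^{-cM}.
\]
Since $M\to\infty$, the right side eventually exceeds $K\dD$. So
\eqref{eq:latency} fails for $d$.
\end{proof}

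In each application below, the samples taken under $\Q_\nu$ from time $\nu$ on
can be read consecutively from finitely many i.i.d.\ sequences, one for each
combination of arm, phase and density. On $\mathcal A_\nu$, at most $O(L)$ terms
of each sequence are used. All the log-likelihood ratios involved are integrable.
By the strong law of large numbers, the first $O(L)$ partial sums of each
sequence are all within $o(L)$ of their means, with probability tending to one.
Therefore, up to an error $o(L)$ in probability, uniformly in $\nu$ and in the
sampling rule, each sample contributes to a log-likelihood ratio the
corresponding Kullback--Leibler divergence.

\paragraph{The case $q=0$.}
In Model I, take $\Q_\nu=\Pr_{\nu,1}$ and $d=\lfloor(1-\eps)L/D_1\rfloor$. Then
$\log(d\Q_\nu/d\Pr_\infty)\le(1-\eps/2)L$ with probability tending to one. The
calculation in \eqref{eq:noalarm}, with $d_0=0$, gives
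$\langle\Pr_{\nu,1}(\nu\le\tau<\nu+d)\rangle\to0$. Also
$\Pr_{\nu,1}(\tau<\nu)\le\dF\le1/3$. Thus
$\langle\Pr_{\nu,1}(\tau\ge\nu+d)\rangle\ge2/3-o(1)>\dD$, and $\ell>d$. This
suffices because $\lI\sim L/D_1$. Model II contains the Gaussian case of Model I,
and $\lII\sim L/I$, so it is covered too. From now on $q>0$.

\paragraph{Model II.}
Let $\rho=\min\{\alpha_0,\rho^*(1,Kq)\}$ and $x=Kq-\rho^2/(1-\rho)^2$. Then
$x\ge0$, with equality if $\rho=\rho^*(1,Kq)$. For $\eps\in(0,1)$ put
\[
d_0=\Big\lfloor\frac{(1-\eps)xL}{\alpha I}\Big\rfloor,\qquad
d_1=\Big\lfloor\frac{(1-\eps)L}{(1-\rho)^2I}\Big\rfloor .
\]
Under $\Q_\nu$, all means move from $0$ to $(1-\rho)\Delta$ at time $\nu+d_0$.
Under $\Pr_{\nu,k}$, the mean of arm $k$ moves to $\Delta$ at time $\nu$, and all
other means move to $(1-\rho)\Delta$ at time $\nu+d_0$.

We have $\log(d\Q_\nu/d\Pr_\infty)\le d_1(1-\rho)^2I+o(L)\le(1-\eps)L+o(L)$. Only
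samples of arm $k$ contribute to $\log(d\Q_\nu/d\Pr_{\nu,k})$. Each contributes
$I$ before time $\nu+d_0$, and $\rho^2I$ from then on. On $\mathcal A_\nu$, the
average over $k$, and hence the minimum, is at most
\[
\frac IK\big((1+\eps)\alpha d_0+\rho^2d_1\big)+o(L)\le(1-\eps^2)qL+o(L).
\]
Lemma~\ref{lem:com} gives $\ell>d_0+d_1$.

It remains to check that $d_0+d_1\sim(1-\eps)\lII$. If $\rho=\rho^*(1,Kq)$, then
$d_0=0$ and $(1-\rho)^{-2}=(1+\sqrt{Kq})^2$. If $\rho=\alpha_0>0$, then
$x/\rho+(1-\rho)^{-2}=Kq/\rho+1/(1-\rho)$. If $\alpha_0=0$, then $d_0$ dominates
and $\lII\sim KM/(\alpha I)$. Letting $\eps\downarrow0$ completes this case.

\paragraph{Model I.}
If $\alpha_0=0$, take $\Q_\nu=\Pr_\infty$, $d_1=0$ and
$d_0=\lfloor(1-\eps)KM/(\alpha D_0)\rfloor$. On $\mathcal A_\nu$, the least
sampled arm $k$ has $\log(d\Q_\nu/d\Pr_{\nu,k})\le(1-\eps^2)M+o(L)$. Hence
$\ell>d_0\sim(1-\eps)\lI$.

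Now let $\alpha_0>0$. Then
$\lI/L\to\lambda^*=\inf_{0<s<1}(1-s+sq)/\Psi_{\alpha_0}(s)$. Fix
$0<\lambda<\lambda^*$. For $x_0,x_1,x_2\ge0$ with sum $\lambda$, and densities
$g_1,g_2$ with finite divergences from $f_0$ and $f_1$, define
\begin{align*}
u&=x_1D(g_1\|f_0)+x_2D(g_2\|f_0),\\
v&=x_0\frac{\alpha_0D_0}K
+x_1\frac{(K-1)D(g_1\|f_0)+D(g_1\|f_1)}K+x_2D(g_2\|f_1).
\end{align*}
We claim that some choice has $u<1$ and $v<q$. The set $\mathcal C$ of points
that dominate some such $(u,v)$ is convex, because $D(\cdot\|f_i)$ is convex. If
the claim were false, a line would separate $\mathcal C$ from the quadrant
$\{u<1,v<q\}$. Thus for some $s\in[0,1]$ we would have $(1-s)u+sv\ge1-s+sq$ on
$\mathcal C$. By \eqref{eq:psi}, the minimum of the left side is
$\lambda\Psi_{\alpha_0}(s)$. For $s\in\{0,1\}$ this is zero, while the right side
is positive. For $0<s<1$ the inequality contradicts $\lambda<\lambda^*$. This
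proves the claim.

Fix such a choice, and let $\Q_\nu$ have three phases starting at time $\nu$.
For $d_0=\lfloor x_0L\rfloor$ steps, all arms have density $f_0$. For the next
$\lfloor x_1L\rfloor$ steps, all arms have density $g_1$. Let $N_{0,k}$ and
$N_{1,k}$ count the samples of arm $k$ in these two phases, and let $\kappa$ be
an arm that minimizes
\begin{equation}\label{eq:leader}
N_{0,k}D_0+N_{1,k}D(g_1\|f_1)+\sum_{i\ne k}N_{1,i}D(g_1\|f_0).
\end{equation}
For the last $\lfloor x_2L\rfloor$ steps, arm $\kappa$ has density $g_2$ and the
other arms have density $f_0$. Put
$d_1=\lfloor x_1L\rfloor+\lfloor x_2L\rfloor$.

Then $\log(d\Q_\nu/d\Pr_\infty)\le uL+o(L)$. Up to $o(L)$, the value of
$\log(d\Q_\nu/d\Pr_{\nu,k})$ at $k=\kappa$ is at most the minimum of
\eqref{eq:leader} plus $x_2LD(g_2\|f_1)$. Bounding that minimum by the average
over $k$, we find that on $\mathcal A_\nu$ this value is at most
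$(1+\eps)vL+o(L)$. Choose $\eps$ with $(1+\eps)v<q$. Lemma~\ref{lem:com} gives
$\ell>\lambda L-3$, and we let $\lambda\uparrow\lambda^*$. \qed

\section{Proof of Theorem~\ref{thm:known}}\label{app:known}

\paragraph{Admissibility.}
By the Chernoff bound,
$\Pr_\infty\big(S_k(n,w_i)\ge(\beta_{n,i}+\Gamma_{w_i}(s))/s\big)\le
e^{-\beta_{n,i}}$ for every $s$. The event \eqref{eq:sweepstop} is an increasing
union of such events, so it obeys the same bound. Summing over $k$, $i$ and $n$
gives $\Pr_\infty(\tau<\infty)\le\dF$.

At most $T/B+1$ sweeps begin by time $T$. Their sample counts are i.i.d., with a
law that does not depend on $T$ and with mean $K\E H_h\le\alpha B$. Since
$T/B\asymp\alpha T\to\infty$, the law of large numbers in $L^1$ gives
$\E_\infty(N_T-\alpha T)^+=o(\alpha T)$. Together with
$\Pr_\infty(\tau>T)\ge2/3$, this proves \eqref{eq:adm}.

\medskip
The latency bound rests on the following estimate.

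\begin{lemma}\label{lem:moment}
Fix $s\in(0,1)$ and $\eps\in(0,1/2)$. For every sufficiently large $h$ there is a
constant $C$ such that $\Gamma_w(s)\le C-(1-2\eps)\Psi_\alpha(s)\,w$ for all
$w\ge1$ and all $\alpha\in(0,1]$.
\end{lemma}

\begin{proof}
All expectations are taken under $\Pr_\infty$. Put $r=s/K$ and
$\gamma=(1-\eps)\Psi_\alpha(s)$. Let $S_n$ be the random walk with increments
$\log(f_1/f_0)$ under $f_0$, and let $H_x$ be the first $n$ with $S_n\le-x$. We
have $\E e^{rS_n}=e^{-n\psi(r)}$, $\E e^{sS_n}=e^{-n\psi(s)}$, and
$\gamma\le(1-\eps)\min\{\psi(r),\psi(s)\}$. Summing geometric series, we find a
constant $C_1\ge1$, independent of $h$, $x>0$ and $\alpha$, such that
\begin{align}
\E e^{\gamma H_x}
&\le\sum_{n\ge0}e^{\gamma(n+1)}\Pr(S_n>-x)\le C_1e^{rx},\label{eq:a}\\
\E e^{sS_{H_h}+\gamma H_h}
&\le e^{-(s-r)h}\sum_{n\ge0}\E e^{rS_n+\gamma n}\le C_1e^{-(s-r)h},\label{eq:b}\\
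\E\sup_{n\ge0}e^{sS_n+\gamma n}
&\le\sum_{n\ge0}\E e^{sS_n+\gamma n}\le C_1 .\label{eq:c}
\end{align}
The renewal theorem for random walks with finite nonzero drift states that
$\E H_h/h\to1/D_0$ \citep[Chapter~3]{gut}. So for large $h$, and for all
$\alpha$,
\begin{equation}\label{eq:gB}
\gamma B\le(1-\eps)sD_0(\E H_h+1)\le sh .
\end{equation}

Fix an arm $k$. Give a time interval the \emph{weight} $e^{sS+\gamma t}$, where
$t$ is its length and $S$ is the sum of the log-likelihood ratios of arm $k$ in
it. Weights multiply over adjacent intervals.

\emph{Complete sweeps.} The length of a sweep is either the total length of its
visits or $B$. In both cases $S\le-h$. Apply \eqref{eq:b} to arm $k$ and
\eqref{eq:a} to the other arms. Since $Kr=s$, the expected weight of a sweep is
at most
\[
C_1^Ke^{(K-1)rh-(s-r)h}+e^{\gamma B-sh}\le C_1^K+1\eqqcolon C_2 .
\]
This bound does not depend on $h$.

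\emph{Incomplete sweeps.} Consider a deterministic time or the start of a sweep.
Let $Y$ be the sum accumulated so far in the visit in progress, with $Y=0$ if
there is none. Let $A\ge1$ be the largest weight of an interval, possibly empty,
that starts at this time and lies within the current sweep. The visit in progress
ends once the walk has dropped by a further $h+Y$, and the idle period is at most
$B$. Hence \eqref{eq:a}, \eqref{eq:c} and \eqref{eq:gB} bound the conditional
mean of $A$ by $C_1^Ke^{2sh}e^{rY^+}$. Decomposing according to the age $i$ of
the visit in progress gives $\E e^{rY^+}\le\sum_{i\ge0}e^{-i\psi(r)}<\infty$.
Thus $\E A\le C_3$, where $C_3$ depends on $h$ but not on $\alpha$ or on the
starting time.

A window of length $w$ consists of part of one sweep, then $J\le w/B$ complete
sweeps, and then a possibly empty initial part of another sweep. Bound its weight
by the sum over all possible values of $J$, and use the independence of distinct
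sweeps. This gives
\[
\E e^{sS_k(n,w)+\gamma w}\le C_3^2\sum_{0\le J\le w/B}C_2^J
\le C_3^2\,(eC_2)^{w/B}.
\]
Finally, $\Psi_\alpha\ge\alpha\Psi_1$ implies
$B\Psi_\alpha(s)\ge\Psi_1(s)\E H_h$, which tends to infinity with $h$. So
$\log(eC_2)/B\le\eps\Psi_\alpha(s)$ for large $h$, and the lemma follows.
\end{proof}

\paragraph{Latency.}
Fix $\eps\in(0,1/2)$. Choose a fixed $s\in(0,1)$ for which the ratio in
\eqref{eq:lI} is eventually at most $(1+\eps)\lI$. If $q,\alpha_0>0$, a
near-minimizer of the limiting ratio will do. Otherwise take $s$ close to $1$, as
explained after \eqref{eq:additive}. Let $h$ be large enough for
Lemma~\ref{lem:moment}, and let $i$ be the least index with
\[
w_i\ge(1+\eps)\frac{(1-s)L+sM}{(1-2\eps)\Psi_\alpha(s)} .
\]
Write $w=w_i$. The right side tends to infinity and $w_{i+1}/w_i\to1$, so $w$ is
asymptotic to it. Also $w=O(L/\alpha)=o(T)$. Hence $i\le\log^2T$, and
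$\beta_{n,i}\le(1+o(1))L$ for $n\le T$.

Let $\nu\le T-w$, $n=\nu+w-1$, $S=S_k(n,w)$ and
$b=(\beta_{n,i}+\Gamma_w(s))/s$. The likelihood ratio of $\Pr_{\nu,k}$ to
$\Pr_\infty$ on $\F_n$ is $e^S$, and $\tau>n$ implies $S\le b$. Therefore
\[
\Pr_{\nu,k}(\tau\ge\nu+w)\le\E_\infty\big[e^S\mathbf 1\{S\le b\}\big]
\le e^{(1-s)b+\Gamma_w(s)}
=\exp\frac{(1-s)\beta_{n,i}+\Gamma_w(s)}s .
\]
By Lemma~\ref{lem:moment} and the choice of $w$, this is at most $e^{-M}$ for
large $T$. Thus $\limsup_T\ell/\lI\le(1+\eps)^2/(1-2\eps)$ for all large $h$.
Theorem~\ref{thm:lower} supplies the matching lower bound. \qed

\section{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

Recall that $2\sigma^2=1$, so $I=\Delta^2$. The average of $n$ noise terms at
deterministic times exceeds $x$ in absolute value with probability at most
$2e^{-nx^2}$. For $j\ge2$, let $\mathcal E_j$ be the event that, for every arm,
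the average noise in its forced samples before block $j$ is at most $c_j$ in
absolute value. Let $\mathcal E=\bigcap_{j\ge2}\mathcal E_j$. Under every law in
the model,
\begin{equation}\label{eq:good}
\Pr(\mathcal E_j^c)\le\frac{\dF\dD}{2j^2},\qquad
\Pr(\mathcal E^c)\le\frac{\dF\dD}2 .
\end{equation}
Let $\bar\xi_k(i)$ be the average noise in the first $i$ samples of arm $k$ in
block $j$. Define
\[
W_j=\sum_k\max_i\,i\,\bar\xi_k(i)^2,\qquad
V_j=(1-1/a_j)W_j-2K\log a_j ,
\]
where the maximum is again over the counts reached in the block.

\begin{lemma}\label{lem:noise}
Under every law in the model, $\E[e^{V_j}\mid\F_{t_j-1}]\le1$.
\end{lemma}

\begin{proof}
Condition on $\F_{t_j-1}$, and write $a=a_j$ and $c=1-1/a$. Fix
$(i_1,\dots,i_K)\in[a]^K$. Let $A_k$ be the total noise in the first $i_k$
samples of arm $k$ in the block, or in all of them if there are fewer. Applying
\eqref{eq:model} step by step gives
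\[
\E\exp\Big(\sum_k\lambda_kA_k\Big)\le\exp\Big(\sum_k\lambda_k^2i_k/4\Big)
\quad\text{for all }\lambda\in\mathbb R^K .
\]
Integrate over independent $\lambda_k\sim\mathcal N(0,2c/i_k)$. The result is
$\E\exp(c\sum_kA_k^2/i_k)\le(1-c)^{-K/2}=a^{K/2}$. Summing over the $a^K$ tuples
gives $\E e^{cW_j}\le a^{3K/2}\le a^{2K}$.
\end{proof}

The next lemma says that after a change, a block yields little evidence only if
its noise is large. It makes no assumption on the other arms.

\begin{lemma}\label{lem:index}
Suppose that in block $j$ some arm $k$ satisfies
$y_k(i)+|\bar\xi_k(i)|\ge\Delta'$ at every count $i$ that it reaches, where
$\Delta'\ge n_j^{-1/4}$. Then
\[
\big(\Delta'-n_j^{-1/4}\big)^2\le\frac{G_j}{R_j-K}+\frac{W_j}{n_j}.
\]
\end{lemma}

\begin{proof}
We drop the subscript $j$. If there is no follow-up, then $y_k(n)\le n^{-1/4}$.
So $\Delta'-n^{-1/4}\le|\bar\xi_k(n)|\le\sqrt{W/n}$, as required.

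Otherwise, record at each follow-up step the index \eqref{eq:index} of the chosen
arm, and let $\lambda$ be the smallest recorded value. The first $K$ steps sample
each arm once and $R>K$, so $\lambda$ is finite. Suppose arm $l$ receives
$p_l\ge1$ follow-up samples. Just before the last of them, its index was at least
$\lambda$. Hence $e_l(n+p_l-1)\ge\lambda(p_l-1)$, which also holds trivially when
$p_l=1$. Summing over the arms gives
\[
G\ge\lambda(R-K).
\]
At the step where $\lambda$ was recorded, every arm had index at most $\lambda$.
In particular, the count $i$ of arm $k$ at that step exceeded $n$. By the
Cauchy--Schwarz inequality,
\[
\Delta'^2\le\big(y_k(i)+|\bar\xi_k(i)|\big)^2
\le\frac{y_k(i)^2}{1-n/i}+\frac{\bar\xi_k(i)^2}{n/i}
=\frac{e_k(i)}{i-n}+\frac{i\,\bar\xi_k(i)^2}n
\le\lambda+\frac Wn .
\]
Combining the two displays proves the lemma.
\end{proof}

\paragraph{Admissibility.}
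Suppose there is no change. On $\mathcal E_j$ we have
$y_k(i)\le|\bar\xi_k(i)|$ in block $j$, and hence $Z_j\le V_j$. This also holds
trivially for $j=1$. On $\mathcal E$, an alarm therefore implies that
$V_i+\dots+V_j\ge\beta(j,\dF/2)\ge\beta(i,\dF/2)$ for some $i\le j$. By
Lemma~\ref{lem:noise}, Ville's inequality for each $i$, and \eqref{eq:beta}, this
has probability at most $\dF/2$. With \eqref{eq:good}, we get
$\Pr_\infty(\tau<\infty)\le\dF$.

Since $Kn_j\le\alpha B_j$, there are at most $\alpha T+O(\sqrt L)$ forced samples
by time $T$, and at most $\alpha T+1$ blocks. Block $j$ has a follow-up with
probability at most $j^{-2}+2Ke^{-\sqrt{n_j}}$. Also
$R_j\le2K\Lambda_j^2=O(L^2)$. The expected number of follow-up samples is thus at
most
\[
O(L^2)+4K^2\sum_{j\le\alpha T+1}\Lambda_j^2e^{-\Lambda_j^{1/4}} .
\]
This is $o(\alpha T)$, because $\Lambda_j\ge\log j$ and $L^2=o(\alpha T)$. Since
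$\Pr_\infty(\tau>T)\ge2/3$, condition \eqref{eq:adm} follows.

\paragraph{Latency.}
Fix $\eta>0$ and let $d=\lceil(1+\eta)\lII\rceil$. Taking $\rho=\alpha/2$ in
\eqref{eq:lII} shows that $\Phi_\alpha(L,KM)$ is within a factor $2$ of
$L+KM/\alpha$. Since $q+\alpha_0>0$, it follows that $d\asymp L/\alpha=o(m)$.

Consider a law with change-point $\nu\in[m+1,T-d]$, and an arm $k$ with
$\nu_k=\nu$ and $|\theta_k|\ge\Delta$. Let $\mathcal J$ be the set of blocks
contained in $[\nu,\nu+d-1]$, and let $J=|\mathcal J|$. All error terms below are
uniform over such laws. By Lemma~\ref{lem:noise}, Markov's inequality and
\eqref{eq:good}, the event
\[
\mathcal E'=\mathcal E\cap\Big\{\sum_{j\in\mathcal J}V_j\le M+\log2\Big\}
\]
has probability at least $1-\dD$. It suffices to show that, for large $T$, the
test stops before time $\nu+d$ on $\mathcal E'$.

\emph{Step 1: block parameters.}
Every block that starts by time $T$ has $\Lambda_j=O(L)$ and
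$\rho_j\ge\alpha\eps_j$. Hence $B_j=O(L^{5/8}/\alpha)=o(d)$, and the blocks in
$\mathcal J$ have total length $(1-o(1))d$. Mark the parameters of the first
block in $\mathcal J$ by a bar. For $j\in\mathcal J$ we have $t_j/\nu\to1$, so
$L_j=\bar L+o(1)$, and $\bar L\ge\log m\to\infty$. Moreover,
\[
B_j-Kn_j=Kn_j(1-\rho_j)/\rho_j+O(1),\qquad
n_j(1-\rho_j)\ge\tfrac12\Lambda_j^{3/8}.
\]
Consequently each of $\rho_j$, $1-\rho_j$, $n_j$, $B_j$ and $R_j$ is asymptotic
to its barred value, and
\begin{equation}\label{eq:params}
J\bar B\sim d,\qquad
\frac{\bar B}{\bar n}\sim\frac K{\bar\rho},\qquad
\frac{\bar B}{\bar R}\le\frac{1+o(1)}{1-\bar\rho}+\frac{\bar B}{\bar\Lambda^2},
\qquad
\log a_j=O(\log\bar\Lambda)=o(\min\{\bar n,\bar R\}).
\end{equation}

\emph{Step 2: reference means.}
Every block satisfies $n_j/B_j\ge\rho_j/(4K)$. For $j\in\mathcal J$ it follows
that $F_j$ is at least a constant times $\alpha mL^{-1/8}$, and so at least a
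constant times $L^{15/8}$. Thus $c_j=o(1)$. At most $\alpha d+O(\sqrt L)=O(L)$ of
the $F_j$ forced samples of arm $k$ are taken after the change. On $\mathcal E$,
therefore, $|\hat\mu_{j,k}-\mu_k|\le c_j+o(1)|\theta_k|$. By
\eqref{eq:evidence},
\[
y_k(i)+|\bar\xi_k(i)|\ge(1-o(1))|\theta_k|-2c_j\ge\Delta-o(1).
\]
Apply Lemma~\ref{lem:index} and sum over $\mathcal J$. Since $G_j$ and $W_j$ are
nonnegative, we obtain
\begin{equation}\label{eq:sum}
J(\Delta^2-o(1))\le\frac1{\bar R}\sum_{j\in\mathcal J}G_j
+\frac1{\bar n}\sum_{j\in\mathcal J}W_j .
\end{equation}

\emph{Step 3: conclusion.}
Suppose that $\mathcal E'$ occurs and $\tau\ge\nu+d$. At the last block of
$\mathcal J$, the CuSum statistic is at least $\sum_{j\in\mathcal J}Z_j$. It is
also below its threshold, which is at most
$\beta(2\nu,\dF/2)=(1+o(1))\bar L$. The definitions of $Z_j$ and $V_j$ now give
\[
\sum_{j\in\mathcal J}G_j\le(1+o(1))\bar L+O(J\log\bar\Lambda),\qquad
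\sum_{j\in\mathcal J}W_j\le(1+o(1))M+O(J\log\bar\Lambda).
\]
Substitute these bounds into \eqref{eq:sum}, multiply by $\bar B$, and use
\eqref{eq:params}. Since $\bar L\bar B/\bar\Lambda^2\le\bar B=o(d)$, we find
\begin{equation}\label{eq:final}
d(\Delta^2-o(1))\le\frac{\bar L}{1-\bar\rho}+\frac{KM}{\bar\rho}.
\end{equation}
Let $\rho^\circ=\min\{\alpha,\rho^*(\bar L,KM)\}$ be the minimizer in
$\Phi_\alpha(\bar L,KM)$. The definition of $\bar\rho$ gives
$\bar\rho\ge(1-\bar\eps)\rho^\circ$ and
$1-\bar\rho\ge(1-\bar\eps)(1-\rho^\circ)$. Since $\bar L\le L$, the right side of
\eqref{eq:final} is at most
\[
\frac{\Phi_\alpha(L,KM)}{1-\bar\eps}=(1+o(1))\Delta^2\lII .
\]
For large $T$ this contradicts $d\ge(1+\eta)\lII$. Hence $\ell\le d$. As $\eta$
was arbitrary, the proof is complete. \qed

\end{document}
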